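# Completeness by Cancellation for Realizable Counterfactual Inferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual calculus reduces causal queries to available data using the assumptions in a causal diagram. Yang and Bareinboim showed that it remains sound and complete when confined to either of two experimentally realizable layers, $\mathcal L_{2.25}$ and $\mathcal L_{2.5}$. Their proof imports the completeness of an identification algorithm, which rests on several non-identifiability constructions. In this paper, we give a direct proof that uses none of them. We introduce freely varying coordinates in which every probability of these layers is a polynomial and the data amount to a subset of the coordinates. A query is then identifiable exactly when the other coordinates cancel from a fraction. The proof covers conditional queries and arbitrary collections of experiments, respects positivity, and holds for all fixed finite domains.

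## 1 Introduction

Questions about cause and effect are commonly arranged in the *Pearl Causal Hierarchy*, whose layers concern observations ($\mathcal L_1$), interventions ($\mathcal L_2$), and counterfactuals ($\mathcal L_3$) [15]. Some counterfactuals can be sampled experimentally. One example is $P(y_x\mid x')$, the chance of recovery under drug $x$ among patients who would have chosen $x'$. Yang and Bareinboim [21] collect such quantities into two intermediate layers. Their main result [21, Thm. 2] states that the *ctf-calculus* [1], restricted to either layer, derives exactly the identifiable queries of that layer.

Their proof simulates the algorithm CTFID and then cites its completeness [2]. That result requires counterexamples for inconsistent factors, the *thicket* construction for multiple experiments [12], and further arguments that carry a counterexample through marginalization and conditioning. Kivva et al. [9, 8] observed that the models in this line of work violate positivity, and supplied new constructions for interventional queries. Recent work provides tools for extending counterexamples from one graph to another [7].

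This raises the question of whether a counterexample has to be tailored to the query and the experiments. We show that one family of models, depending on neither, is enough. Our contributions are:

(1) **Coordinates:** We parametrize $\mathcal L_{2.5}$ by a vector $(\alpha,\beta)$ whose range has nonempty interior, such that knowing the data is the same as knowing $\alpha$ (Sec. 2).

(2) **Completeness:** We deduce the theorem by reducing a fraction to lowest terms, which handles marginalization, conditioning, and multiple experiments at once (Sec. 3.1). We then show how to keep each individual rule application inside $\mathcal L_{2.25}$ (Sec. 3.2).

Several ingredients come from earlier work. The factorization in Sec. 2.2 is due to Correa, Lee and Bareinboim [2], and Lemma 2(c) is the c-factor computation of Tian and Pearl [20]. We reprove both. The coordinates adapt the Möbius parameters of Drton and Richardson [3], and for observational data $\alpha$ is essentially the nested Markov parametrization [5]. The closest precedent for Lemma 3 is Evans's dimension theorem for observational margins [4], and its parity device goes back to Shpitser and Pearl [17]. Möbius parameters have also been counted to prove completeness for missing data [14]. The new step is to choose coordinates for the whole counterfactual layer so that every collection of experiments reveals a subset of them. The only causal or graphical results we import are standard properties of d-separation (Appendix A).

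**Notations.** Capitals denote variables, lowercase letters their values, and boldface sets. For an assignment $\mathbf x$, its restrictions to $\mathbf Z$ and to the complement of $\mathbf Z$ are $\mathbf x\cap\mathbf Z$ and $\mathbf x\setminus\mathbf Z$. We fix an acyclic causal diagram $\mathcal G$ over $\mathbf V$ and finite domains $Val(V)$ with at least two values each. The parents of $V$ are $\mathbf{Pa}_V$. A *sink* of $\mathbf S$ is a member with no child in $\mathbf S$. The *c-components* of $\mathbf S$ are the bidirected-connected components of the induced graph $\mathcal G[\mathbf S]$.

**Definitions and Background.** A structural causal model (SCM) is *compatible* with $\mathcal G$ if each $V$ is computed as $f_V(\mathbf{Pa}_V,\mathbf U_V)$, and disjoint sets joined by no bidirected edge have independent exogenous inputs. The potential outcome $Y_{\mathbf t}$, with $Y\notin\mathbf T$, is the solution for $Y$ under $do(\mathbf t)$. An *event* $\mathbf w_*$ assigns values to a set $\mathbf W_*$ of potential outcomes.

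A *model* is a compatible SCM giving positive probability to every event of the layers defined below. Requiring only $P(\mathbf v)>0$ gives the same theorem (Appendix D). The *data* are the distributions $P(\mathbf V\mid do(\mathbf z))$ for $\mathbf z$ in an arbitrary set $\mathbb Z$ of assignments, where the empty assignment gives the observational distribution. A quantity is *identifiable* if any two models with the same data agree on it.

## 2 Cells and Coordinates: A Parametrization of the Realizable Layers

In this section, we recall the layers and their calculus (Sec. 2.1), reduce events to local ones (Sec. 2.2), and select coordinates among the latter (Sec. 2.3). Proofs are in Appendix B.

### 2.1 Languages and Inferential Machinery

Let $A(Y_{\mathbf t})$ be the set of variables with a directed path to $Y$ that avoids $\mathbf T$, including $Y$ itself. A *regime* $\mathbf a$, also called an edge intervention [19], gives each $V$ an assignment $\mathbf a_V$ to some of its parents. We say that $Y_{\mathbf t}$ *follows* $\mathbf a$ if $\mathbf t\cap\mathbf{Pa}_V=\mathbf a_V$ for all $V\in A(Y_{\mathbf t})$.

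**Definition 1** (Layers 2.25 and 2.5 [21]). *A set of potential outcomes of distinct variables is in $\mathcal L_{2.5}$ if its members follow a common regime $\mathbf a$. It is in $\mathcal L_{2.25}$, with index $\mathbf x$, if moreover $\mathbf x$ contains all its subscripts and $\mathbf a_V=\mathbf x\cap\mathbf{Pa}_V$ for all $V$. An event or conditional probability belongs to a layer when its set of variables does.*

For such a set, let $\mathbf D$ be the union of the sets $A(Y_{\mathbf t})$. Its *network* $\mathcal N$ is the DAG on $\mathbf D$ with an edge $W\to V$ for each parent $W$ not assigned by $\mathbf a_V$, together with a latent common parent for each bidirected edge of $\mathcal G[\mathbf D]$. Appendix A matches these notions with those of [21].

**Definition 2** (ctf-calculus [1, 21]).

*Rule 1.* $P(\mathbf y_{\mathbf{tx}},\mathbf x_{\mathbf t},\mathbf w_*)=P(\mathbf y_{\mathbf t},\mathbf x_{\mathbf t},\mathbf w_*)$ *for disjoint $\mathbf X,\mathbf Y,\mathbf T$.*

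*Rule 2.* $P(\mathbf y_{\mathbf r}\mid\mathbf x_{\mathbf t},\mathbf w_*)=P(\mathbf y_{\mathbf r}\mid\mathbf w_*)$ *if $\mathbf W_*$ d-separates $\mathbf Y_{\mathbf r}$ from $\mathbf X_{\mathbf t}$ in their network.*

*Rule 3.* $P(\mathbf y_{\mathbf{xz}},\mathbf w_*)=P(\mathbf y_{\mathbf z},\mathbf w_*)$ *if $\mathbf X$ contains no ancestor of $\mathbf Y$ once the edges into $\mathbf Z$ are removed.*

A *derivation within a layer* is a finite chain of equalities justified by these rules, the probability axioms, and arithmetic (compare [10]). Every probability in it must belong to the layer, and every divisor must be nonzero in all models. By the chain rule and weak union for d-separation, Rule 2 extends to sets with mixed subscripts.

### 2.2 Cells

**Definition 3** (Cell). *A cell with support $\mathbf S$ is an event $\omega=\bigwedge_{V\in\mathbf S}(V_{\mathbf{pa}_V}=v)$, where the parent assignments need not agree with one another or with the values $v$. Its frame is the set of its variables $V_{\mathbf{pa}_V}$. It is connected if $\mathbf S$ is a single c-component.*

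Cell probabilities are the ctf-factors of [2] without repeated variables. All cells are in $\mathcal L_{2.5}$, and those with mutually consistent subscripts are in $\mathcal L_{2.25}$.

**Lemma 1** (Reduction to Cells). *Let $E$ be an $\mathcal L_{2.5}$ event with regime $\mathbf a$. For each assignment $\mathbf d$ to $\mathbf D$ agreeing with $E$, let $\omega(\mathbf d)$ be the cell with values $\mathbf d$ in which the subscript of $V$ is $\mathbf a_V$, completed from $\mathbf d$. Within $\mathcal L_{2.5}$, one can derive*

$$P(E)=\sum_{\mathbf d}P(\omega(\mathbf d)).\tag{1}$$

The network of a cell has only latent edges. Rule 2 and additivity therefore give

$$P(\omega)=\prod_{\mathbf C}P(\omega|_{\mathbf C}),\tag{2}$$

$$\sum_v P(\omega,V_{\mathbf{pa}_V}=v)=P(\omega)\qquad(V\notin\mathbf S),\tag{3}$$

where $\omega|_{\mathbf C}$ is the restriction of $\omega$ to a c-component $\mathbf C$ of $\mathbf S$.

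### 2.3 Coordinates

Eq. (3) makes one value of each variable redundant. We choose this value separately in each frame.

**Definition 4** (Coordinates). *For each frame and each $V$ in its support, fix an omitted value of $V$. If the subscripts of the frame give $V$ exactly one value, the omitted value must be a different one. A connected cell is basic if it takes no omitted value. The vector $\theta$ lists the probabilities of the basic cells.*

Write $\langle\mathbf S,\mathbf v\rangle$ for the cell on $\mathbf S$ that reads all its values and subscripts from one assignment $\mathbf v$.

**Definition 5** (Known Cell). *A cell is known if it equals $\langle\mathbf S,\mathbf v\rangle$, where $\mathbf v$ extends some $\mathbf z\in\mathbb Z$ and $\mathbf S$ is obtained from $\mathbf V\setminus\mathbf Z$ by repeatedly deleting a sink or passing to a c-component. We split $\theta=(\alpha,\beta)$, with $\alpha$ corresponding to the known basic cells.*

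**Lemma 2** (Coordinates and Data).

*(a) The probability of a cell reduces to a polynomial in $\theta$, within any layer containing the cell.*

*(b) Every probability in the data is a polynomial in $\alpha$.*

*(c) The probability of a known cell, and hence each entry of $\alpha$, reduces within $\mathcal L_{2.25}$ to a function of the data.*

**Lemma 3** (Free Variation). *The values of $\theta$ attained by models contain a nonempty open set.*

**Example 1** (Effect of Treatment on the Treated). Take binary variables with $X\to Y$ and $X\leftrightarrow Y$, and omit $0$ whenever there is a choice. The five coordinates are $P(X=1)$ and, for $x=0,1$, $P(Y_x=1)$ and $P(X=x,Y_x=1)$. Then

$$P(Y_1=1\mid X=0)=\frac{P(Y_1=1)-P(X=1,Y_1=1)}{1-P(X=1)}.$$

With observational data, $P(Y_1=1)$ belongs to $\beta$, so the query is not identifiable. Adding $do(X=1)$ moves this coordinate to $\alpha$ and recovers a familiar formula [18]. CTFID rejects the query even then, so that algorithm does not cover fixed binary domains. ∎

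## 3 Completeness of the Calculus

In this section, we obtain the theorem from the coordinates (Sec. 3.1) and explain how its derivations stay in the smaller layer (Sec. 3.2).

### 3.1 Cancellation

By Lemmas 1 and 2(a), a query is a quotient of polynomials in $(\alpha,\beta)$. By Lemmas 2(b) and 3, $\beta$ can move while the data stay fixed. An identifiable quotient therefore cannot depend on $\beta$.

**Lemma 4** (Cancellation). *Let $Q=p(\theta)/q(\theta)$ be identifiable, where $p,q$ are polynomials and $q$ is nonzero in every model. Then $p=h\,p_0(\alpha)$ and $q=h\,q_0(\alpha)$ for some polynomials $h,p_0,q_0$.*

Cancelling $h$ and applying Lemma 2(c) produces the derivation.

**Theorem 1** (Soundness and Completeness; [21, Thm. 2]). *Let $Q=P(\mathbf y_*\mid\mathbf w_*)$ belong to $\mathcal L_{2.25}$ or $\mathcal L_{2.5}$, with $\mathbf W_*$ possibly empty. Then $Q$ is identifiable from $\mathcal G$ and the data if and only if a derivation within that layer reduces $Q$ to a function of the data.*

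### 3.2 Derivations within $\mathcal L_{2.25}$

Only the derivation of Eq. (1) can leave $\mathcal L_{2.25}$. The proof in [21] checks the two ends of this step. The terms in between also need attention.

**Example 2** (Leaving the Layer). Take $X\to Z\to Y$ and $X\to Y$. Both $P(x,z',y_z)$ and its cell $P(x,z'_x,y_{xz})$ are in $\mathcal L_{2.25}$. Rule 1 cannot add $x$ to $Z$ and $Y$ together, since their subscripts differ. Adding it to only one of them leaves the layer. ∎

**Definition 6** (Clash). *In an $\mathcal L_{2.25}$ event with index $\mathbf x$, a variable $Z\in\mathbf X$ clashes if the event gives it a value other than its value in $\mathbf x$, and it has a child of $\mathcal G$ in its own c-component of $\mathbf D$.*

**Lemma 5** (Events without Clashes). *For an $\mathcal L_{2.25}$ event without clashes, Eq. (1) can be derived within $\mathcal L_{2.25}$.*

A binary clash is removed by taking a complement, as in Example 1. The remaining case is covered next.

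**Lemma 6** (Removing Clashes). *Let $P(\mathbf y_*\mid\mathbf w_*)$ be an identifiable $\mathcal L_{2.25}$ query. If a variable with at least three values clashes in $(\mathbf y_*,\mathbf w_*)$, then it is one of the conditions, and Rule 2 deletes it.*

## 4 Conclusions

We gave coordinates for the realizable counterfactual layers in which the data are a subset of freely varying parameters (Lemmas 2 and 3). Completeness of the restricted ctf-calculus then follows from cancellation in a polynomial ring (Thm. 1), with no hedges, thickets, or identification algorithm. The argument concerns the existence of derivations. It makes no efficiency claim, since the polynomials may be exponentially large.

# Appendices

## A Background and Definitions

### A.1 Properties of d-separation

We use three classical facts. The second is needed only for Lemma B.4, and the third only in Appendix C.

* **Soundness** [15, 16]. In an acyclic SCM, d-separation in its diagram implies conditional independence.
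* **Completeness** [13]. For any DAG and finite domains of size at least two, some strictly positive distribution factorizes over the DAG and satisfies only the conditional independences given by d-separation.
* **Moralization** [11]. Two sets are d-separated by a third if and only if it separates them in the moral graph of the ancestors of all three.

### A.2 Agreement with the Original Definitions

In [21, Defs. 3 and 4], condition (i) only requires the index to be the union of the subscripts. An index can always be shrunk to that union. Condition (ii) of their Def. 4 says that every member follows the regime $\mathbf a_{V_i}=\mathbf x_i\cap\mathbf{Pa}_{V_i}$.

For a member $Y_{\mathbf t}$, condition (ii) of their Def. 3 says that $\mathbf T$ contains each $X\in\mathbf X\setminus Y$ having a directed path to $Y$ with no interior vertex in $\mathbf X$. If this holds, $A(Y_{\mathbf t})$ meets $\mathbf X$ at most in $Y$, as one sees from the last $\mathbf X$-vertex before $Y$ on a path avoiding $\mathbf T$. Each parent of $A(Y_{\mathbf t})$ in $\mathbf X$ then has such a path and lies in $\mathbf T$, as Def. 1 requires. Conversely, the second vertex of such a path lies in $A(Y_{\mathbf t})$, so Def. 1 puts $X$ in $\mathbf T$.

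The proof of Lemma B.1 shows that each variable of $\mathbf D$ has one minimal subscript. Thus $\mathcal N$ is the ancestral multi-world network of [21]. As in their Examples 3 and 5, a variable may be observed at any value while appearing in another variable's subscript. Their Rule 1 also admits nested subscripts. We do not need these, and our soundness argument covers them because they are constants for each unit.

## B Proofs

### B.1 Supporting Lemmas

**Lemma B.1** (Changing Subscripts). *If $V_{\mathbf t}$ and $V_{\mathbf s}$ follow $\mathbf a$, Rule 3 exchanges them through a common smaller subscript that also follows $\mathbf a$.*

*Proof.* The set $A=A(V_{\mathbf t})$ is found by tracing back from $V$ along parents not assigned by $\mathbf a$, so it equals $A(V_{\mathbf s})$. Both subscripts contain $\mathbf z=\bigcup_{W\in A}\mathbf a_W$, and $V_{\mathbf z}$ follows $\mathbf a$. Once the edges into $\mathbf Z$ are removed, the ancestors of $V$ are $A\cup\mathbf Z$. So Rule 3 deletes the rest of either subscript. $\square$

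**Lemma B.2** (Interventions as Cells). *If $\mathbf T$ is disjoint from $\mathbf S$ and contains its parents outside $\mathbf S$, then $P(\mathbf s_{\mathbf t})=P\langle\mathbf S,\mathbf{st}\rangle$ can be derived within $\mathcal L_{2.25}$.*

*Proof.* Order $\mathbf S$ topologically as $V_1,\dots,V_m$. For $k=1,\dots,m-1$, Rule 1 appends $v_k$ to the subscripts of all later variables at once. The result is in $\mathcal L_{2.25}$ with index $\mathbf tv_1\cdots v_k$. Rule 3 then deletes the non-parents from each subscript. $\square$

### B.2 Proofs for the Main Theorem

**Proof of Lemma 1.** If $V\in A(Y_{\mathbf t})$ and $Y_{\mathbf t}$ follows $\mathbf a$, so does $V_{\mathbf t}$. Sum over one such potential outcome for each variable of $\mathbf D$ absent from $E$.

In each summand, visit the variables in reverse topological order. At $V_{\mathbf t}$, give the parents of $V$ outside $\mathbf T$ the subscript $\mathbf t$ (Lemma B.1). Append their values to the subscript of $V$ (Rule 1), and delete the non-parents (Rule 3).

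The terms stay in $\mathcal L_{2.5}$, with $\mathbf a_V$ replaced by the full parent assignment. This replacement affects no other member: earlier members are not descendants of $V$, and later ones have all their parents fixed. $\square$

**Proof of Lemma 2.** (a) Split a disconnected cell by Eq. (2). If a connected cell gives some $V$ its omitted value, solve Eq. (3) for that term. Each resulting cell has a smaller support, or the same frame and fewer omitted values. The process ends with basic cells and the empty cell, whose probability is $1$. No subscript changes, so the layer is preserved.

(b) By Lemma B.2, the data are probabilities of known cells. It suffices to show that the process in (a) takes known cells to known cells. This is clear for Eq. (2). In a known cell, a variable with a child in the support takes the value that the subscripts give it, which is not omitted by Def. 4. So Eq. (3) is used only at sinks. Deleting a sink or changing its value gives another known cell.

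(c) Fix $\mathbf z\in\mathbb Z$. Call $\mathbf S\subseteq\mathbf V\setminus\mathbf Z$ *computed* if $P\langle\mathbf S,\mathbf v\rangle$ reduces to the data for every $\mathbf v$ extending $\mathbf z$. The set $\mathbf V\setminus\mathbf Z$ is computed by Lemma B.2, and deleting a sink preserves the property by Eq. (3).

The c-components of a computed set $\mathbf S$ are computed, by induction on $|\mathbf S|$. Pick a sink $V$. The components not containing $V$ are components of $\mathbf S\setminus V$, so they are computed. The remaining one follows from Eq. (2) by division. All these cells are in $\mathcal L_{2.25}$. $\square$

**Proof of Lemma 3.** For each basic cell $\omega$, choose $\tau_\omega\in(-1,1)$ and a bidirected spanning tree of its support $\mathbf S$. Put a fair random sign on each tree edge, and a sign of mean $\tau_\omega$ on one vertex. All signs, over all cells, are independent. Let $\sigma_{\omega,V}$ be the product of the signs of $\omega$ placed on or incident to $V$. For nonempty $\mathbf B\subseteq\mathbf S$,

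$$\mathbb E\prod_{V\in\mathbf B}\sigma_{\omega,V}=\begin{cases}\tau_\omega&\text{if }\mathbf B=\mathbf S,\\0&\text{otherwise.}\end{cases}\tag{4}$$

Indeed, every edge sign occurs twice in the first case, and some edge sign occurs once in the second.

Given the signs, draw all the potential outcomes $V_{\mathbf{pa}_V}$ independently, using private noise, with

$$P(V_{\mathbf{pa}_V}=v\mid\text{signs})=\frac1{|Val(V)|}+\varepsilon\sum_\omega\sigma_{\omega,V}\big(\mathbf 1[v=v_\omega]-\mathbf 1[v=o_\omega]\big).\tag{5}$$

The sum is over basic cells whose frame contains $V_{\mathbf{pa}_V}$. Here $v_\omega$ is the value of $V$ in $\omega$, and $o_\omega$ is its omitted value in that frame. For a small fixed $\varepsilon>0$, Eq. (5) is a strictly positive distribution. Signs are shared only across bidirected edges, so this is a compatible SCM. All its cells have positive probability, so it is a model by Eq. (1).

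The coordinate $\theta_\omega$ is the expectation of a product of expressions (5), one for each $V\in\mathbf S$. A term of the expanded product selects, at each $V$, either the constant or a basic cell $\omega'$. By Eq. (4), its expectation vanishes unless each selected cell is selected throughout its own support.

If that support is all of $\mathbf S$, then $\omega'$ has the frame of $\omega$, and hence the same omitted values. Since $\omega$ avoids these values, the term vanishes unless $\omega'=\omega$. Therefore

$$\theta_\omega=\varepsilon^{|\mathbf S|}\tau_\omega+\big(\text{a polynomial in the }\tau_{\omega'}\text{ with smaller support}\big).$$

This triangular polynomial map has a polynomial inverse. It therefore sends the open cube of parameters to an open set. $\square$

**Proof of Lemma 4.** By Lemma 3, models attain every $(\alpha,\beta)$ in some open box $I\times J$. Fix $\beta_0\in J$. Models with equal $\alpha$ have equal data by Lemma 2(b), so

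$$p(\alpha,\beta)\,q(\alpha,\beta_0)=p(\alpha,\beta_0)\,q(\alpha,\beta)$$

on the box, and hence as polynomials. Write $p(\alpha,\beta_0)/q(\alpha,\beta_0)$ in lowest terms as $p_0/q_0$. Then $pq_0=p_0q$, so $q_0$ divides $q$ by unique factorization. Take $h=q/q_0$. $\square$

**Proof of Theorem 1.** *(Soundness.)* Rules 1 and 3 hold for each unit $\mathbf u$. Fixing variables at values they already take does not alter the solution, and neither does fixing non-ancestors. For Rule 2, the potential outcomes following $\mathbf a$ solve the equations $V=f_V(\mathbf a_V,\text{remaining parents},\mathbf U_V)$ on $\mathbf D$. These form an SCM with diagram $\mathcal N$, where d-separation is sound. A derived formula thus holds in every model, so $Q$ is identifiable.

*(Completeness for $\mathcal L_{2.5}$.)* Lemmas 1 and 2(a) reduce $P(\mathbf y_*,\mathbf w_*)$ and $P(\mathbf w_*)$ to polynomials $p$ and $q$. Apply Lemma 4. Since $q=hq_0$ is nonzero in every model, so are $h$ and $q_0$. Cancel $h$ to obtain $Q=p_0(\alpha)/q_0(\alpha)$, and reduce $\alpha$ to the data by Lemma 2(c).

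*(Completeness for $\mathcal L_{2.25}$.)* Apply Lemma 6 until only binary variables clash. Each application preserves the value of $Q$ and removes a condition. In the numerator and denominator, remove each remaining clash by

$$P(E,Z_{\mathbf t}=z')=P(E)-P(E,Z_{\mathbf t}=z),$$

where $z$ is the value in the index. Dropping variables only shrinks $\mathbf D$, so it creates no new clash. Lemmas 5 and 2(a) now give $p$ and $q$ within $\mathcal L_{2.25}$, and we finish as before. $\square$

### B.3 Proofs for the Layer Restriction

**Proof of Lemma 5.** For $\mathbf B\subseteq\mathbf D$, let $[\mathbf B]_{\mathbf t}$ be the event that $V_{\mathbf t\setminus V}$ takes its value in $\mathbf d$ for each $V\in\mathbf B$. It is in $\mathcal L_{2.25}$ with index $\mathbf t$. Additivity and Lemma B.1 give $P(E)=\sum_{\mathbf d}P[\mathbf D]_{\mathbf x}$. Variables of $\mathbf X$ have no children in $\mathcal N$, so none is summed over, and no summand has a clash.

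We derive $P[\mathbf D]_{\mathbf x}=P(\omega)$, for $\omega=\omega(\mathbf d)$, by induction on $|\mathbf D|$. Order $\mathbf D$ topologically in $\mathcal G$ as $V_1,\dots,V_m$, and let $\mathbf C$ be its c-component containing $V_m$. By the chain rule, the induction hypothesis and Eq. (2), it suffices to derive

$$P\big([V_m]_{\mathbf x}\mid[\mathbf D\setminus V_m]_{\mathbf x}\big)=P(\omega|_{\mathbf C})\big/P(\omega|_{\mathbf C\setminus V_m}).\tag{6}$$

Let $\bar{\mathbf x}$ be $\mathbf x$ completed from $\mathbf d$. It contains all subscripts of $\omega$. Starting from $\mathbf B=\mathbf D$ and $\mathbf t=\mathbf x$, rewrite $P([V_m]_{\mathbf t}\mid[\mathbf B\setminus V_m]_{\mathbf t})$ as follows, for $k=m,\dots,1$:

* If $V_k\in\mathbf C$, delete it from $\mathbf t$ if present.
* If $V_k\notin\mathbf C$, add its value in $\bar{\mathbf x}$ to $\mathbf t$ if absent, and then delete it from $\mathbf B$.

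Throughout, the parents of $\mathbf B$ lie in $\mathbf B\cup\mathbf T$. The members of $\mathbf B$ after $V_k$ lie in $\mathbf C\setminus\mathbf T$, so they share one subscript.

*(Changing $\mathbf t$.)* We work in the numerator and denominator separately. If $\bar{\mathbf x}$ and $\mathbf d$ agree at $V_k$, add its value to all later members by one use of Rule 1, and then to the earlier members by Rule 3. The intermediate terms have the enlarged assignment as an index. A deletion reverses these steps.

If they disagree, then $V_k\in\mathbf X$, so the change is a deletion and $V_k\in\mathbf C$. As it does not clash, $V_k$ has no child in $\mathbf C$, hence none in $\mathbf B$. Every directed path from it to a later member therefore passes through $\mathbf T\setminus V_k$, and Rule 3 replaces Rule 1.

*(Deleting from $\mathbf B$.)* Neither $V_k\in\mathbf T$ nor $V_m$ has a child in the network, and every other non-latent node is conditioned on. An open path between them could use only latent edges. Since $V_k\notin\mathbf C$, there is none, and Rule 2 applies.

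We end with $\mathbf B=\mathbf C$ and $\mathbf t=\bar{\mathbf x}\setminus\mathbf C$. The assignments $\bar{\mathbf x}$ and $\mathbf d$ agree at the non-sinks of $\mathbf C$, so Lemma B.2 gives Eq. (6). $\square$

For Lemma 6, we record two consequences of the expansion in Lemma 2(a). In each monomial it produces, the cells have disjoint supports and keep their original subscripts.

**Lemma B.3** (Surviving Coordinates). *Let $p$ be the polynomial of an $\mathcal L_{2.5}$ event, and let $\omega$ be a factor in Eq. (2) of some $\omega(\mathbf d)$.*

*(a) Every basic cell obtained by replacing the omitted values that $\omega$ takes occurs in $p$.*

*(b) If $\omega$ gives a variable with at least three values a value different from one in its subscripts, then an entry of $\beta$ with the same support occurs in $p$.*

*Proof.* In the expansion of $P(\omega(\mathbf d))$, the monomials covering all of $\mathbf D$ are exactly those obtained by replacing the omitted values in each factor. Each has coefficient $\pm1$. Different $\mathbf d$ give different frames, because every summed variable appears in a child's subscript. So these monomials do not cancel, which proves (a).

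For (b), keep the conflicting value if it is not omitted, and otherwise replace it by a third value. The resulting basic cell still conflicts with its subscript, so it is not known. $\square$

The next lemma uses the auxiliary-parent test of [6].

**Lemma B.4** (Irrelevant Mechanisms). *Let $Q=P(\mathbf y_*\mid\mathbf w_*)$ be an identifiable $\mathcal L_{2.5}$ query with network $\mathcal N$, numerator $p$ and denominator $q$. Suppose an entry of $\beta$ whose support contains $V$ occurs in $p$ or $q$. If a new root $R\to V$ is added to $\mathcal N$, then $\mathbf W_*$ d-separates $R$ from $\mathbf Y_*$.*

*Proof.* Both $p$ and $q$ have total degree at most one in the coordinates whose support contains $V$. In Lemma 4, the given entry must occur in $h$. Since degrees add, $p_0$ and $q_0$ contain none of these coordinates. Thus $Q$ is the same in any two models differing only in $f_V$.

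Suppose the separation fails. By completeness of d-separation, with $R$ and the latent nodes binary, some positive distribution on the enlarged network has $P(\mathbf y\mid\mathbf w,R=0)\ne P(\mathbf y\mid\mathbf w,R=1)$ at some values. After renaming values, these are the values in $Q$.

Fix $R$ at $0$ or $1$ and use the conditional tables as mechanisms, with private noise. Each $W\in\mathbf D$ ignores the parents assigned by $\mathbf a_W$, and variables outside $\mathbf D$ are independent and uniform. The two resulting models differ only in $f_V$ and disagree on $Q$, a contradiction. $\square$

**Proof of Lemma 6.** Let $Z$ be the clashing variable. By Lemmas B.3(b) and B.4, a new root $R\to Z$ is d-separated from $\mathbf Y_*$ by $\mathbf W_*$. So $Z$ is not an outcome variable and must be a condition. It has no children in $\mathcal N$. A path from $Z$ to $\mathbf Y_*$ that is open given the other conditions would therefore extend to $R$ through the conditioned collider $Z$. Hence there is no such path, and Rule 2 deletes $Z$. $\square$

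## C Details on Unrestricted Domains

Theorem 1 applies to each choice of domains. If identifiability is required for all domains at once, one may also want a single derivation for all of them. The following supplement, which is not used above, provides it.

**Proposition 1** (Uniform Derivations). *If $Q$ in Theorem 1 is identifiable for domains of size at least three, it has a derivation within its layer that uses no subtraction. If each experiment is available at all values of its variables, this derivation, with symbolic sums, is valid for all domains containing the values in $Q$.*

*Proof.* In $\mathcal L_{2.25}$, first remove all clashes by Lemma 6. In either layer, expand the numerator and denominator by Eqs. (1) and (2).

Link two variables of $\mathbf D$ if they are joined by a bidirected edge, or by an edge of $\mathcal N$ whose tail is not conditioned on. Let $\mathbf K$ consist of the outcome variables and all variables joined to them by a chain of links. No factor or summation index is shared between $\mathbf K$ and $\mathbf D\setminus\mathbf K$. Each variable outside $\mathbf K$ is an ancestor of $\mathbf W_*$ in $\mathcal N$, since otherwise its directed path to $\mathbf Y_*$ would consist of links. The sum of products over $\mathbf D\setminus\mathbf K$ is thus common to the numerator and denominator, and we cancel it.

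For $V\in\mathbf K$, a new root $R\to V$ reaches $\mathbf Y_*$ in the moral graph while avoiding $\mathbf W_*$: follow the links, bypassing each conditioned vertex through its married parents. By Lemma B.4, no entry of $\beta$ meeting $\mathbf K$ occurs in $p$ or $q$.

By Lemma B.3, each remaining factor has the frame of a known cell and no value conflicting with a subscript. It differs from that cell only at sinks, so it is known. Lemma 2(c) reduces it without subtraction.

These factors are known for every $\mathbf d$, so none uses both a summation index and a constant for the same variable. When experiments are available at all values, every step therefore depends only on the graph, the intervened sets, and the equalities among the constants in $Q$. $\square$

## D Frequently Asked Questions

Q1. Does the theorem depend on the positivity convention?

**Answer.** No. Suppose we admit every compatible SCM with $P(\mathbf v)>0$ in which $Q$ is defined. Identifiability over this larger class implies identifiability over models. Conversely, Eqs. (1)–(3) hold in every compatible SCM, and Lemma 4 gives polynomial identities. Thus $Q=p_0(\alpha)/q_0(\alpha)$ wherever $Q$ is defined. The formulas of Lemma 2(c) divide only by terms $P\langle\mathbf S,\mathbf v\rangle\ge P(\mathbf v)>0$, so the data still determine $\alpha$.

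Q2. Why are the data joint distributions over $\mathbf V$?

**Answer.** This is the input format used in [21], except that we also allow an experiment to be run at only some of its values. The restriction is needed. With arbitrary marginals as inputs, an identifiable query need not be given by any rational function of the data that is defined in all models [10, Thms. 2 and 3].
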